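# The Query Complexity of Mixed Equilibria in Non-Convex Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many payoff evaluations are needed to find an $\varepsilon$-approximate mixed Nash equilibrium of a zero-sum game with continuous actions and no convexity. Suppose the payoff is $s$-Hölder, the action sets have dimensions $d_1\ge d_2$, and evaluations carry noise of variance $\sigma^2\in[0,1]$. Up to logarithmic factors, the answer is
$$\varepsilon^{-d_1/s}+\varepsilon^{-2(d_1+d_2)/(2s+d_2)}+\sigma^2\varepsilon^{-2-d_1/s}.$$
When $d_1\ge 2s$, an equilibrium therefore costs no more than a global maximum for a single player. For noiseless Lipschitz games on the unit square, the exponent is $4/3$. Deterministic or non-adaptive algorithms need $\varepsilon^{-(d_1+d_2)/s}$ evaluations even without noise. For Lipschitz payoffs with $d_1\ge2$, our algorithm runs in time nearly linear in its number of queries.

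## 1 Introduction

Min-max problems in machine learning are rarely convex-concave. Generative adversarial networks, adversarial training and games defined by simulators all have continuous actions and payoffs of arbitrary shape. Such games may have no pure equilibrium, but they have a mixed one if the payoff is continuous and the action sets are compact (Glicksberg, 1952). A basic measure of the difficulty of finding one is the number of payoff evaluations required. For a single player this is the classical complexity of global optimization. For two players, the bounds obtained by discretization leave a polynomial gap.

**Setting.** Let $\mathcal X=[0,1]^{d_1}$ and $\mathcal Y=[0,1]^{d_2}$, and put $D=d_1+d_2$. By exchanging the players we may assume $d_1\ge d_2\ge1$. Fix $s>0$ and let $r=\lceil s\rceil-1$. A function on a cube belongs to $\mathcal H^s$ if its partial derivatives of order at most $r$ are bounded by $1$, and those of order $r$ satisfy
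$$|\partial^\gamma f(z)-\partial^\gamma f(z')|\le\|z-z'\|_\infty^{s-r}.$$
Lipschitz functions correspond to $s=1$.

The first player maximizes an unknown payoff $f\in\mathcal H^s$ on $\mathcal X\times\mathcal Y$, and the second minimizes it. A query at $(x,y)$ returns $f(x,y)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma\in[0,1]$ is known. After at most $N$ queries, the algorithm returns distributions $\mu$ on $\mathcal X$ and $\nu$ on $\mathcal Y$. Its error is
$$\operatorname{Gap}_f(\mu,\nu)=\max_x\int f(x,y)\,d\nu(y)-\min_y\int f(x,y)\,d\mu(x)\ \ge 0 .$$
Let $\mathcal E_N$ be the infimum of $\sup_f\mathbb E\operatorname{Gap}_f$ over adaptive randomized algorithms. The query complexity $Q(\varepsilon)$ is the least $N$ with $\mathcal E_N\le\varepsilon$.

We ask how much the opponent adds to the cost of global optimization. Does the exponent of $Q(\varepsilon)$ depend on the sum of the two dimensions, or only on the larger?

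**Contributions.** We find this exponent for every smoothness, pair of dimensions and noise level.

- *A generic guarantee (Section 2).* We analyze self-play by exponential weights when each player can estimate their payoff function at several resolutions. The bound holds for coarse correlated equilibria with any number of players.

- *An explicit rate (Section 3).* With polynomial interpolation as the estimator, we obtain
$$Q(\varepsilon)=\tilde O\Big(\varepsilon^{-d_1/s}+\varepsilon^{-2D/(2s+d_2)}+\sigma^2\varepsilon^{-2-d_1/s}\Big).\tag{1}$$
Without noise, this improves polynomially on both discretization methods in Table 1, for all $s,d_1,d_2$.

- *A matching lower bound (Section 4).* Each term in (1) is necessary. For $\sigma=0$, this holds even if queries also return all derivatives. If $\sigma=0$ and $d_2<d_1<2s$, the bounds match up to constants and show that a logarithmic factor is unavoidable. In the other cases a logarithmic gap remains. We also show that beating the full grid requires both randomization and adaptivity.

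- *A fast implementation (Section 5).* If $s\le1$ and $d_1\ge2s$, the algorithm needs $O(N\ln N)$ arithmetic operations.

| | General | $s=1$, $d_1=d_2=1$ | $s=1$, $d_1=d_2=d\ge2$ |
|---|---|---|---|
| Reading a full grid | $\varepsilon^{-D/s}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2d}$ |
| Grigoriadis and Khachiyan (1995) on a grid | $\varepsilon^{-2-d_1/s}$ | $\varepsilon^{-3}$ | $\varepsilon^{-d-2}$ |
| Lower bound from global optimization | $\varepsilon^{-d_1/s}$ | $\varepsilon^{-1}$ | $\varepsilon^{-d}$ |
| **Theorems 3 and 4 (tight)** | $\varepsilon^{-d_1/s}+\varepsilon^{-2D/(2s+d_2)}$ | $\varepsilon^{-4/3}$ | $\varepsilon^{-d}$ |

*Table 1: Bounds on $Q(\varepsilon)$ for $\sigma=0$, ignoring logarithms.*

**Relation to previous work.** The problem connects equilibrium computation with the complexity theory of numerical integration.

- *Payoff queries.* Grigoriadis and Khachiyan (1995) solve $n\times m$ matrix games with $\tilde O((n+m)/\varepsilon^2)$ queries by sampling rows and columns. Our self-play scheme follows theirs, and we control its martingale term as in Nemirovski et al. (2009). Clarkson et al. (2012) prove upper and lower bounds for related geometric problems. Fearnley and Savani (2016) prove a quadratic deterministic lower bound for square games. For global optimization over smoothness classes, see Novak (1988).

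- *Continuous games.* Mixed equilibria have been computed by mirror descent over measures (Hsieh et al., 2019), particle dynamics (Domingo-Enrich et al., 2020) and best-response oracles (Adam et al., 2021). These works study the convergence of particular methods. We know of no earlier determination of $Q(\varepsilon)$.

- *Multilevel estimation.* Heinrich and Sindambiwe (1999) combine deterministic interpolation with multilevel Monte Carlo to approximate $x\mapsto\int f(x,y)\,dy$. We use their decomposition, with the level drawn at random as in Rhee and Glynn (2015). Our noiseless exponents equal theirs, so finding an equilibrium costs about as much as computing the payoffs against one fixed mixed strategy. Their lower bound does not apply here, since our algorithms choose that strategy and need not report any payoff.

- *Two-point bandits.* Eldowa and Gaillard (2026), extending Eldowa et al. (2026), feed importance-weighted loss differences from a random level of a tree to an online learner. They also maintain partition functions along a tree for fast sampling. We use both devices. Their non-contextual regret $T^{1-1/d}\vee\sqrt T$ already suggests the exponent $d_1/s$ when $\sigma=0$, $s\le1$ and $d_1\ge2s$. However, regret against an oblivious environment does not by itself bound the gap in self-play. That rate also does not exploit smoothness above one or lead below $\varepsilon^{-2}$ queries.

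**Notation.** We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The all-ones vector is $\mathbf 1$, and $\bar v$ is the mean of the coordinates of $v$. Constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $s,d_1,d_2$. Statements about rates assume that $N$ exceeds such a constant.

## 2 A Generic Guarantee

We first consider a $k$-player game with finite action sets $\mathcal A_i$ of size at most $M$ and utilities $u_i$ with values in $[-1,1]$.

### 2.1 Estimates at several resolutions

For an action profile $z$, let $g_i^z=u_i(\cdot,z_{-i})$. The regret of player $i$ under a distribution $\pi$ over profiles is
$$\rho_i(\pi)=\max_{x\in\mathcal A_i}\mathbb E_{z\sim\pi}\big[g_i^z(x)-u_i(z)\big].$$
If every regret is at most $\varepsilon$, then $\pi$ is an $\varepsilon$-coarse correlated equilibrium. In a two-player zero-sum game, $\rho_1(\pi)+\rho_2(\pi)$ equals the gap of the marginals of $\pi$.

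**Assumption 1.** There are positive numbers $\alpha_0,\dots,\alpha_L,b$ and costs $1\le c_1\le\dots\le c_L$ such that the following hold for every player $i$.

1. We hold a surrogate $\tilde u_i$, possibly random, with $\mathbb E\|\tilde u_i-u_i\|_\infty^2\le\alpha_0^2$.
2. For every $z$ and $l\in[L]$, at most $c_l$ fresh queries produce an estimate $\hat g^z_{i,l}$ with $\mathbb E\|\hat g_{i,l}^z-g_i^z\|_\infty^2\le\alpha_l^2$. Its law given the past depends only on $(i,l,z)$.
3. For every $z$, $\|\mathbb E\hat g^z_{i,L}-g_i^z\|_\infty\le b$.

We treat the surrogate as level zero by setting $\hat g^z_{i,0}=\tilde u_i(\cdot,z_{-i})$ and $c_0=0$.

### 2.2 Algorithm and error bound

In each round a player starts from the surrogate and adds at most one importance-weighted correction. The corrections telescope in expectation, so the estimate has the bias of the finest level even though that level is seldom queried.

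> **Algorithm 1: Multilevel self-play**
>
> **Input:** budget $N_0$ per player, horizon $T$, rate $\eta$, distribution $\delta$ on $\{0,\dots,L\}$.
>
> 1. Draw $l_1,\dots,l_T$ independently from $\delta$. Redraw the whole sequence until $2\sum_tc_{l_t}\le N_0$.
> 2. For $t=1,\dots,T$:
>    - Each player $i$ independently draws $z_{t,i}\sim p_{t,i}$, where $p_{t,i}(x)\propto\exp\big(\eta\sum_{\tau<t}\hat v_{\tau,i}(x)\big)$.
>    - If $l_t=0$, each player sets $\hat v_{t,i}=\hat g^{z_t}_{i,0}$. Otherwise each sets $\hat v_{t,i}=\hat g^{z_t}_{i,0}+\big(\hat g^{z_t}_{i,l_t}-\hat g^{z_t}_{i,l_t-1}\big)/\delta_{l_t}$.
> 3. Return the empirical distribution $\pi$ of $z_1,\dots,z_T$.

Put $w_l=\alpha_l+\alpha_{l-1}$, $\Gamma=\sum_{l=1}^Lw_l\sqrt{c_l}$ and $\Lambda=\ln(M+1)$. We use the tuning
$$T=\Big\lceil N_0\max\Big\{1,\frac{(1+\alpha_0)^2}{\Gamma^2}\Big\}\Big\rceil,\quad \delta_l=\frac{N_0w_l}{4T\Gamma\sqrt{c_l}},\quad V=3\Gamma\sqrt{\frac{T}{N_0}},\quad\eta=\frac1V\sqrt{\frac{2\Lambda}T}.\tag{2}$$
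Since $c_l\ge1$, we have $\sum_{l\ge1}\delta_l\le1/4$. The remaining mass is $\delta_0$.

**Theorem 2.** *Under Assumption 1 and with the tuning (2), Algorithm 1 makes at most $N_0$ queries per player, and every player $i$ has*
$$\mathbb E\,\rho_i(\pi)_+\le4b+60\,\Gamma\sqrt{\Lambda/N_0}.$$

The proof is in Appendix A. When the surrogate is accurate, $\Gamma$ can be much smaller than one. Then $T$ far exceeds $N_0$, most rounds make no query, and the error can fall below $N_0^{-1/2}$.

## 3 An Explicit Rate

We now build the estimates for Hölder payoffs, taking $u_1=f$ and $u_2=-f$.

### 3.1 Dyadic interpolation

Partition $[0,1]^d$ into $2^{jd}$ dyadic cubes of depth $j$. In each cube, query the centers of a regular subdivision into $(r+1)^d$ parts. Interpolate the answers by a polynomial of degree at most $r$ in each variable. We denote the resulting estimate of a function $g$ by $\hat I_jg$. For $g\in\mathcal H^s$, its bias is $O(2^{-js})$.

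### 3.2 Choice of levels and the resulting rate

Let $J$ be the largest integer satisfying
$$2^{Jd_1}\le\frac N{\ln N}\qquad\text{and}\qquad\sigma^2\,2^{J(2s+d_1)}\le\frac N{\ln^2N}.\tag{3}$$
If $d_1\ge2s$, let $J_0=0$. Otherwise, let $J_0$ be the largest integer $j\le J$ with $(r+1)^D2^{jD}\le N/4$.

The surrogate $\tilde u_i=\hat I_{J_0}u_i$ interpolates in all $D$ variables. The other levels interpolate only in the player's own variables:
$$\hat g_{i,l}^z=\hat I_{J_0+l-1}\,g_i^z,\qquad l=1,\dots,L:=J-J_0+1.$$
Each player's actions are restricted to the centers of the dyadic cubes of depth $\lceil J\max\{s,1\}\rceil$. We run Algorithm 1 with $N_0=\lfloor N/4\rfloor$ and return the marginals of $\pi$.

**Theorem 3.** *This procedure makes at most $N$ queries and satisfies*
$$\mathbb E\operatorname{Gap}_f\lesssim\Big(\frac{\sigma^2\ln^2N}N\Big)^{\frac s{2s+d_1}}+\begin{cases}(\ln N/N)^{s/d_1}&\text{if }d_1>2s,\\[2pt](\ln N)^{3/2}\,N^{-1/2}&\text{if }d_1=2s,\\[2pt]\sqrt{\ln N}\;N^{-(2s+d_2)/(2D)}&\text{if }d_1<2s.\end{cases}$$
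*The same bound holds for $\mathbb E\rho_i(\pi)_+$ in any two-player game with $u_1,u_2\in\mathcal H^s$, with deviations ranging over the whole cube.*

Appendix B gives the proof, and solving for $N$ yields (1). Without noise, depth $j$ contributes about $2^{j(d_1/2-s)}$ to $\Gamma$. For rough payoffs the finest level dominates, and the opponent's dimension disappears. For smooth payoffs the coarse levels would dominate, so it pays to read them completely in advance.

## 4 A Matching Lower Bound

Let $\lambda_N=\sqrt{\ln N}$ if $d_1>d_2$, and $\lambda_N=1$ otherwise.

**Theorem 4.** *For all $s>0$, $d_1\ge d_2\ge1$ and $\sigma\in[0,1]$,*
$$\mathcal E_N\gtrsim N^{-s/d_1}+\lambda_NN^{-(2s+d_2)/(2D)}+(\sigma^2/N)^{s/(2s+d_1)}.$$
*For $\sigma=0$, this remains true if a query also returns all derivatives of $f$ at the queried point.*

Zero-sum games are a special case of two-player games, so (1) is also tight for two-player coarse correlated equilibria.

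The proof embeds matrix games in $\mathcal H^s$. For a matrix $A$ and probability vectors $p,q$, write
$$\operatorname{Gap}_A(p,q)=\max_i(Aq)_i-\min_j(A^\top p)_j .$$
The first and third terms come from hiding one good action. The middle term rests on the following result.

**Proposition 5.** *Fix $\beta\ge1$. There is $c_\beta>0$ such that the following holds for every sufficiently large power of two $m$ and every $n$ with $m\le n\le m^\beta$. There is a random matrix $A$, with entries in $[-1,1]$, $m$ columns and a fixed number of rows at most $130n$, on which any algorithm reading at most $nm/4$ entries has*
$$\mathbb E\operatorname{Gap}_A\ge c_\beta\sqrt{\ln(en/m)/m}.$$

In the construction, a known family of rows forces the column player to spread their mass. The other rows are random sign vectors. Almost all of them sum to zero, but a few have independent entries. A column player who knew these exceptional rows could cancel them at negligible cost. Reading half of a row cannot rule out that it is exceptional, so some are missed, and one of them exploits the returned strategy.

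The next result shows that restricted algorithms cannot improve on the full grid.

**Theorem 6.** *Let $\sigma=0$. The minimax gap of deterministic algorithms is of order $N^{-s/D}$. The same holds for randomized algorithms that choose all queries before seeing any answer.*

All three statements are proved in Appendix C.

## 5 A Fast Implementation for Lipschitz Payoffs

The procedure of Section 3 always takes a number of arithmetic operations polynomial in $N$, since $T$ and $M$ are polynomial in $N$. Suppose now that $s\le1$ and $d_1\ge2s$, which includes all Lipschitz games with $d_1\ge2$. We count exponentials and random draws as single operations.

Here $r=0$ and $J_0=0$. The surrogate is constant and does not affect $p_{t,i}$, so rounds with $l_t=0$ need no update. In any other round, $\hat v_{t,i}$ is constant on the cubes of depth $l_t-1$. The choices in Appendix B give $\alpha_0=\alpha_1\ge1$. Hence $\Gamma\ge1+\alpha_0$ and $T=N_0$.

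Each player stores two numbers for every dyadic cube $R$ of depth at most $J$. The first, $S(R)$, sums the values of $\hat v_{t,i}$ on $R$ over the past rounds in which $l_t-1$ was the depth of $R$. The second is
$$Z(R)=e^{\eta S(R)}\sum_{R'\text{ child of }R}Z(R'),$$
with $Z(R)=e^{\eta S(R)}$ at depth $J$.

To sample, walk down from the root and choose each child with probability proportional to $Z$. This reaches the action $x$ with probability proportional to $\exp(\eta\sum_{R\ni x}S(R))$, which is $p_{t,i}(x)$. It takes $O(J)=O(\ln N)$ operations.

An update changes $S$ at depth $l_t-1$, and $Z$ only at that depth and above. It costs $O(c_{l_t})$, and these costs sum to $O(N)$. The tree has $O(N)$ nodes by (3), and step 1 takes at most two attempts on average. The algorithm thus uses $O(N)$ memory and $O(N\ln N)$ operations in expectation.

## References

- L. Adam, R. Horčík, T. Kasl and T. Kroupa. Double oracle algorithm for computing equilibria in continuous games. *AAAI*, 2021.
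- K. Clarkson, E. Hazan and D. Woodruff. Sublinear optimization for machine learning. *Journal of the ACM*, 2012.
- C. Domingo-Enrich, S. Jelassi, A. Mensch, G. Rotskoff and J. Bruna. A mean-field analysis of two-player zero-sum games. *NeurIPS*, 2020.
- K. Eldowa and P. Gaillard. Contextual non-convex bandit optimization with two-point feedback. arXiv:2611.18965, 2026.
- K. Eldowa et al., 2026. Non-contextual bandits with two-point feedback, cited as described by Eldowa and Gaillard (2026).
- J. Fearnley and R. Savani. Finding approximate Nash equilibria of bimatrix games via payoff queries. *ACM Transactions on Economics and Computation*, 2016.
- I. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the AMS*, 1952.
- M. Grigoriadis and L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters*, 1995.
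- S. Heinrich and E. Sindambiwe. Monte Carlo complexity of parametric integration. *Journal of Complexity*, 1999.
- Y.-P. Hsieh, C. Liu and V. Cevher. Finding mixed Nash equilibria of generative adversarial networks. *ICML*, 2019.
- S. Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the AMS*, 1990.
- A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 2009.
- E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.
- C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

## Appendix A. Analysis of Algorithm 1

We begin with two standard facts.

**Lemma 7.** *Let $v_1,\dots,v_T\in\mathbb R^M$ and $p_t\propto\exp(\eta\sum_{\tau<t}v_\tau)$. Then*
$$\max_x\sum_t\big(v_t(x)-\langle p_t,v_t\rangle\big)\le\frac{\ln M}\eta+\frac\eta2\sum_t\|v_t\|_\infty^2 .$$
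*If $(\Delta_t)$ is a martingale difference sequence in $\mathbb R^M$ with $\mathbb E\|\Delta_t\|_\infty^2\le W^2$, then*
$$\mathbb E\Big(\max_x\sum_t\Delta_t(x)\Big)_+\le W\sqrt{2T\Lambda}.$$

*Proof.* Hoeffding's lemma gives $\ln\langle p_t,e^{\eta v_t}\rangle\le\eta\langle p_t,v_t\rangle+\eta^2\|v_t\|_\infty^2/2$. The left sides sum to $\ln\big(M^{-1}\sum_xe^{\eta\sum_tv_t(x)}\big)$, which proves the first claim.

For the second, append a zero coordinate to $\Delta_t$ and apply the first claim to this sequence. Its weights are predictable, so $\mathbb E\langle p_t,\Delta_t\rangle=0$. Take expectations and optimize over $\eta$. ∎

Call *free run* the version of Algorithm 1 that never redraws the levels. In it, $l_t$ may be regarded as drawn in round $t$. Let $\mathbb E_t$ denote expectation given the surrogates and the first $t-1$ rounds. We fix a player and drop the index $i$ from $g$, $\hat g$, $\hat v$ and $p$.

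**Lemma 8.** *In the free run, $\|\mathbb E_t\hat v_t-\mathbb E_tg^{z_t}\|_\infty\le b$ and $\mathbb E\|\hat v_t\|_\infty^2\le V^2$.*

*Proof.* Given the past and $z_t=z$, the mean of $\hat v_t$ telescopes to $\mathbb E\hat g^z_L$. Item 3 of Assumption 1 gives the first claim.

By Minkowski's inequality, $\|\hat g_l^{z_t}-\hat g^{z_t}_{l-1}\|_\infty$ has second moment at most $w_l^2$. Since $l_t$ is independent of the past and of $z_t$, the sup norm of the correction has second moment at most
$$\sum_{l=1}^L\frac{w_l^2}{\delta_l}=\frac{4T\Gamma^2}{N_0}.$$
Also, $\|\hat g_0^{z_t}\|_\infty$ has $L^2$ norm at most $1+\alpha_0\le\Gamma\sqrt{T/N_0}$. Adding the two $L^2$ norms gives $V$. ∎

**Proof of Theorem 2.** Round $t$ costs each player at most $2c_{l_t}$ queries, so step 1 enforces the budget. In the free run, define
$$R_t(x)=\big[g^{z_t}(x)-u_i(z_t)\big]-\big[\hat v_t(x)-\langle p_t,\hat v_t\rangle\big],\qquad\Delta_t=R_t-\mathbb E_tR_t .$$
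The players sample independently, so $\mathbb E_tu_i(z_t)=\langle p_t,\mathbb E_tg^{z_t}\rangle$. Lemma 8 therefore gives $\|\mathbb E_tR_t\|_\infty\le2b$.

Next, $\|R_t\|_\infty\le2+2\|\hat v_t\|_\infty$ and $V\ge3$. Hence $\|R_t\|_\infty$ has $L^2$ norm at most $3V$, and $\|\Delta_t\|_\infty$ has $L^2$ norm at most $6V$. The first part of Lemma 7 gives
$$T\rho_i(\pi)_+\le\frac\Lambda\eta+\frac\eta2\sum_t\|\hat v_t\|_\infty^2+2bT+\Big(\max_x\sum_t\Delta_t(x)\Big)_+ .$$
Taking expectations and using the second part,
$$\mathbb E\rho_i(\pi)_+\le2b+7V\sqrt{2\Lambda/T}\le2b+30\,\Gamma\sqrt{\Lambda/N_0}.$$

Finally, $\mathbb E[2\sum_tc_{l_t}]=2T\sum_l\delta_lc_l=N_0/2$. By Markov's inequality, Algorithm 1 is the free run conditioned on an event of probability at least $1/2$. Such conditioning at most doubles the expectation of a non-negative variable. ∎

## Appendix B. Proofs of Section 3

**Lemma 9.** *Let $g\in\mathcal H^s$ on $[0,1]^d$, with $d\le D$ and $2^{jd}\le N$. For a constant $C\ge1$,*
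$$\|\mathbb E\hat I_jg-g\|_\infty\le C2^{-js},\qquad\big(\mathbb E\|\hat I_jg-g\|_\infty^2\big)^{1/2}\le C\big(2^{-js}+\sigma\sqrt{\ln N}\big).$$

*Proof.* Interpolation on a cube is linear. By scaling, its norm as a map from nodal values to functions, both in sup norm, does not depend on $j$. It reproduces the degree-$r$ Taylor polynomial of $g$ at the center of the cube, and that polynomial is within $O(2^{-js})$ of $g$ on the cube. This proves the first bound.

The noise adds at most a constant times the largest absolute value of $O(N)$ Gaussian variables of variance $\sigma^2$. That maximum has second moment $O(\sigma^2\ln N)$. ∎

**Proof of Theorem 3.** The two surrogates use at most $N/2$ queries, and so does Algorithm 1. Each $g_i^z$ lies in $\mathcal H^s$. By Lemma 9, Assumption 1 holds with
$$\alpha_l=C\big(2^{-js}+\sigma\sqrt{\ln N}\big),\qquad c_l=(r+1)^{d_1}2^{jd_1}\qquad(j=J_0+l-1),$$
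together with $\alpha_0=\alpha_1$ and $b=C2^{-Js}$.

The action grids satisfy $\Lambda\lesssim\ln N$. The utilities are Hölder with exponent $\min\{s,1\}$, so deviating outside the grid gains at most a further $O(2^{-Js})$. Theorem 2 thus bounds each player's expected positive regret by a constant times
$$2^{-Js}+\sqrt{\frac{\ln N}N}\sum_{j=J_0}^J2^{j(d_1/2-s)}+\frac{\sigma\ln N}{\sqrt N}\,2^{Jd_1/2}.\tag{4}$$

By (3), the last term is at most $2^{-Js}$. Since $J+1$ violates one of the conditions in (3),
$$2^{-Js}\lesssim\Big(\frac{\ln N}N\Big)^{s/d_1}+\Big(\frac{\sigma^2\ln^2N}N\Big)^{s/(2s+d_1)}.$$
It remains to bound the middle term of (4).

- If $d_1>2s$ or $J_0=J$, the sum is $O(2^{J(d_1/2-s)})$. By (3), the middle term is then $O(2^{-Js})$.
- If $d_1=2s$, the sum is at most $J+1\lesssim\ln N$.
- If $d_1<2s$ and $J_0<J$, then $2^{J_0}\asymp N^{1/D}$ and the sum is $O(2^{J_0(d_1/2-s)})$. The middle term is then $O\big(\sqrt{\ln N}\,N^{-(2s+d_2)/(2D)}\big)$.

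When $d_1<2s$ we have $s/d_1>(2s+d_2)/(2D)$, so the term $(\ln N/N)^{s/d_1}$ is absorbed by the stated rate. Adding the two regrets bounds the gap. ∎

## Appendix C. Proofs of Section 4

### C.1 From matrices to smooth payoffs

**Lemma 10.** *There is a constant $\kappa\in(0,1]$ with the following property. Let $K\ge1$ be an integer, let $n\le K^{d_1}$ and $m\le K^{d_2}$, and put $h=\kappa K^{-s}$. Each $A\in[-1,1]^{n\times m}$ defines a payoff $f_A\in\mathcal H^s$ such that:*

1. *The value and derivatives of $f_A$ at a point depend on at most one entry of $A$, determined by the point.*
2. *Any $(\mu,\nu)$ can be converted, without knowledge of $A$, into $(p,q)$ with $\operatorname{Gap}_{f_A}(\mu,\nu)\ge h\operatorname{Gap}_A(p,q)$.*

*Proof.* Take a smooth bump with values in $[0,1]$ and maximum $1$, compactly supported in the open unit cube. Let $\phi_1,\dots,\phi_n$ be scaled copies in distinct cells of side $1/K$ of $\mathcal X$. Define $\psi_1,\dots,\psi_m$ likewise on $\mathcal Y$, and set
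$$f_A(x,y)=h\Big(\sum_{i,j}A_{ij}\phi_i(x)\psi_j(y)+\sum_i\phi_i(x)-\sum_j\psi_j(y)\Big).$$
The supports are disjoint and compact, which gives item 1.

Derivatives of order $t\le r+1$ are $O(\kappa K^{t-s})$. Those of order $r$ therefore have increments of order at most
$$\kappa K^{r-s}\min\{1,K\|z-z'\|_\infty\}\le\kappa\|z-z'\|_\infty^{s-r}.$$
So $f_A\in\mathcal H^s$ if $\kappa$ is small enough.

Let $p_i'=\int\phi_i\,d\mu$ and $q_j'=\int\psi_j\,d\nu$. Obtain probability vectors $p$ and $q$ by adding the missing mass to the first coordinate. At a maximizer $x$ of $\phi_i$,
$$\int f_A(x,y)\,d\nu(y)=h\big((Aq')_i+1-\|q'\|_1\big)\ge h(Aq)_i .$$
At a maximizer $y$ of $\psi_j$,
$$\int f_A(x,y)\,d\mu(x)=h\big((A^\top p')_j+\|p'\|_1-1\big)\le h(A^\top p)_j .$$
These two inequalities give item 2. ∎

### C.2 Rows that force a spread strategy

For a sum $S=\sum_j\xi_jw_j$ with independent uniform signs $\xi_j$, we have $\mathbb ES^4\le3\|w\|_2^4$. Hölder's inequality, the Paley–Zygmund inequality and symmetry then give
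$$\mathbb E|S|\ge\frac{\|w\|_2}{\sqrt3},\qquad\Pr\Big(S\ge\frac{\|w\|_2}2\Big)\ge\frac3{32}.\tag{5}$$
Call a probability vector $q\in\mathbb R^m$ *spread* if fewer than $m/4$ of its coordinates are below $1/(2m)$.

**Lemma 11.** *Let $B$ divide $m$. There is a set $\mathcal F\subset[-1,1]^m$ of at most $64\cdot2^Bm$ vectors, each summing to zero, such that every $q$ that is not spread satisfies*
$$\max_{v\in\mathcal F}\langle v,q\rangle\ge\tfrac1{64}\sqrt{B/m}.$$

*Proof.* Put $m'=m/B$, and let $H_1,\dots,H_{64m'}$ be independent uniform vectors in $\{\pm1\}^{m'}$. By (5), symmetrization and contraction,
$$\mathbb E\inf_{\|w\|_2=1}\frac1{64m'}\sum_t|\langle H_t,w\rangle|\ge\frac1{\sqrt3}-\frac2{64m'}\,\mathbb E\Big\|\sum_t\xi_tH_t\Big\|_2\ge\frac1{\sqrt3}-\frac14\ge\frac14 .$$
Fix a realization for which the infimum is at least $1/4$. For each $t$ and each $\zeta\in\{\pm1\}^B$, form the concatenation $y=(\zeta_1H_t,\dots,\zeta_BH_t)$, and put $v=(y-\bar y\mathbf 1)/2$ in $\mathcal F$.

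Let $w=q-\mathbf 1/m$, with blocks $w^{(1)},\dots,w^{(B)}$. Then $\langle v,q\rangle=\langle y,w\rangle/2$. Maximizing over $\zeta$ and averaging over $t$ gives
$$\max_{v\in\mathcal F}\langle v,q\rangle\ge\frac18\sum_{g=1}^B\|w^{(g)}\|_2 .$$
Let $n_g\le m/B$ count the coordinates of block $g$ with $q_j<1/(2m)$. Then
$$\|w^{(g)}\|_2\ge\frac{\sqrt{n_g}}{2m}\ge\frac{n_g}{2m}\sqrt{\frac Bm}.$$
If $q$ is not spread, then $\sum_gn_g\ge m/4$, and the claim follows. ∎

### C.3 Proof of Proposition 5

Asymptotic notation in this subsection refers to $m\to\infty$ with $\beta$ fixed. Let $B$ be the largest power of two not exceeding $1+\log_2(n/m)/(32\beta)$. Then
$$2^B\le2\min\{n/m,\ m^{1/32}\},$$
and $B$ is at least a positive constant, depending on $\beta$, times $\ln(en/m)$. For large $m$, $4B$ divides $m$.

Draw rows $a_1,\dots,a_n$ independently as follows. With probability $\omega=m^{1/4}/n$, a row is *exceptional* and is uniform on $\{\pm1\}^m$. Otherwise it is uniform among the sign vectors that sum to zero. The rows of $A$ are the vectors $\pm a_i$ and the members of $\mathcal F$. There are at most $130n$ of them.

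**Step 1: the value of the game is $o(m^{-1/2})$.** Let $W$ index the exceptional rows, and put $\theta=\ln m/\sqrt m$. With probability $1-o(1)$, both of the following hold:

- $|W|\le2m^{1/4}$.
- $|\langle a_i,v\rangle|\le\theta m$ for all $i\in W$ and all $v\in\{\mathbf 1\}\cup\mathcal F\cup\{a_{i'}:i'\ne i\}$.

The first follows from Chebyshev's inequality. The second follows from Hoeffding's inequality, since each of the $O(n^2)$ pairs fails with probability at most $2e^{-(\ln m)^2/2}$.

On this event, define
$$q^\star=\frac1m\Big(\mathbf 1-\sum_{i\in W}\bar a_i\,(a_i-\bar a_i\mathbf 1)\Big).$$
Its coordinates sum to one, and they are non-negative because $2|W|\theta\le1$ for large $m$. For any vector $v$,
$$\langle v,q^\star\rangle=\bar v-\sum_{i\in W}\bar a_i\Big(\frac{\langle a_i,v\rangle}m-\bar a_i\bar v\Big).$$
If $v$ belongs to $\mathcal F$ or is a non-exceptional row, then $\bar v=0$ and $|\langle v,q^\star\rangle|\le|W|\theta^2$. If $v=a_i$ with $i\in W$, then $\bar v$ and the $i$-th summand combine to $\bar a_i^3$, and every other summand is at most $2\theta^2$ in absolute value. Hence, for every probability vector $p$,
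$$\min_j(A^\top p)_j\le\|Aq^\star\|_\infty\le2|W|\theta^2\le4m^{-3/4}\ln^2m=o(m^{-1/2}).\tag{6}$$

**Step 2: lightly read rows may still be exceptional.** Fix the algorithm's random seed and condition on its transcript, which determines its output $(p,q)$. A query to $-a_i$ counts as a query to $a_i$. The transcript occurs exactly when the entries it lists take the listed values. This event is an intersection of one event per row, so the rows, together with their types, remain independent.

Call $a_i$ *light* if at most $m/2$ of its entries were read. At least $n/2$ rows are light. A given pattern on $t\le m/2$ positions has probability $2^{-t}$ for an exceptional row. For a non-exceptional row, its probability is at most
$$\binom{m-t}{\lfloor(m-t)/2\rfloor}\Big/\binom m{m/2}\le\frac{2^{m-t}/\sqrt{m-t}}{2^m/\sqrt{2m}}\le2\cdot2^{-t}.$$
By Bayes' rule, each light row is exceptional with conditional probability at least $\omega/2$. If it is, its unread entries are independent uniform signs.

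**Step 3: some row exploits $q$.** If $q$ is not spread, Lemma 11 gives
$$\max_i(Aq)_i\ge\tfrac1{64}\sqrt{B/m}.\tag{7}$$
Suppose instead that $q$ is spread, and consider a light exceptional row $a_i$. It has at least $m/4$ unread positions with $q_j\ge1/(2m)$. Following the blocking argument of Montgomery-Smith (1990), split $m/4$ of them into $B$ equal blocks. The restriction of $q$ to each block has Euclidean norm at least $1/(4\sqrt{mB})$.

Condition on the contribution to $\langle a_i,q\rangle$ from outside the blocks. By (5), with probability at least $(3/32)^B\ge2^{-4B}\ge m^{-1/8}/16$, every block adds at least $1/(8\sqrt{mB})$ in the direction of that contribution. In that case $|\langle a_i,q\rangle|\ge\frac18\sqrt{B/m}$, and (7) holds because both $a_i$ and $-a_i$ are rows of $A$.

The light rows thus witness (7) independently, each with probability at least $m^{1/8}/(32n)$. So (7) fails with conditional probability at most $\exp(-m^{1/8}/64)=o(1)$.

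Combining (6) and (7), the gap is at least $\frac1{128}\sqrt{B/m}$ with probability $1-o(1)$. The gap is never negative, so the proposition follows. ∎

### C.4 Proof of Theorem 4

It suffices to prove each of the three lower bounds separately.

*The middle term.* We may assume $\sigma=0$, since an algorithm can add noise itself. Let $j$ be the smallest integer with $2^{jD}\ge4N$. Apply Proposition 5 with $n=2^{jd_1}$, $m=2^{jd_2}$ and $\beta=d_1/d_2$. Embed the matrix by Lemma 10 with $K=130\cdot2^j$. An algorithm for $f_A$ yields one for $A$ that reads at most $N\le nm/4$ entries. Therefore
$$\mathcal E_N\gtrsim2^{-js}\,2^{-jd_2/2}\sqrt{1+j(d_1-d_2)}\asymp\lambda_NN^{-(2s+d_2)/(2D)}.$$

*The other two terms.* We use the usual hidden-bump argument. Take $m=1$ and $n=K^{d_1}$ with $K\ge2$. Let $P_i$ be the law of the run when $A$ is the $i$-th standard basis vector, so that $\operatorname{Gap}_A=1-p_i$. Let $P_0$ be the law when $A=0$, and let $N_i$ count the queries whose first argument lies in the support of $\phi_i$.

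The runs can be coupled until such a query occurs, so $\operatorname{TV}(P_0,P_i)\le\mathbb E_0N_i$. If $\sigma>0$, the chain rule for relative entropy and Pinsker's inequality also give $\operatorname{TV}(P_0,P_i)\le\frac h{2\sigma}\sqrt{\mathbb E_0N_i}$. Averaging over $i$,
$$\mathcal E_N\ge h\Big(1-\frac1n-\min\Big\{\frac Nn,\ \frac h{2\sigma}\sqrt{\frac Nn}\Big\}\Big).$$
Choose $K=\lceil(4N)^{1/d_1}\rceil$ or, if $\sigma>0$, $K=\lceil(4N/\sigma^2)^{1/(2s+d_1)}\rceil$. Either choice makes the minimum at most $1/4$, so $\mathcal E_N\ge h/4$. These are the first and third terms.

When $\sigma=0$, both arguments use only item 1 of Lemma 10 to describe a query. They therefore also cover derivative queries. ∎

### C.5 Proof of Theorem 6

For the upper bound, interpolate $f$ in all variables at a depth $j$ with $2^{jD}\asymp N$, and solve the interpolated game on a sufficiently fine grid. This is deterministic and non-adaptive, and Lemma 9 bounds its gap by $O(N^{-s/D})$.

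For the lower bounds, choose $K\asymp N^{1/D}$ so that $n=K^{d_1}\ge24$ and $m=K^{d_2}$ satisfy $(n-1)m\ge2N$. By Lemma 10, it suffices to force a constant gap in an $n\times m$ game.

*Deterministic algorithms.* This is a hidden-column argument in the spirit of Fearnley and Savani (2016). In each column, answer $0$ for the first $\lfloor n/2\rfloor$ distinct entries queried and $1$ afterwards. Since $N<nm/2$, some column $j_0$ receives no answer $1$.

Let $(p,q)$ be the output. At least $3n/4$ rows have $p_i\le4/n$. The $q$-mass of the entries answered $0$, summed over all rows, is at most $n/2$. So in one of these rows, say $i_0$, that mass is at most $2/3$. Set the unread entries of row $i_0$ to $1$, and all other unread entries to $0$. Then $(Aq)_{i_0}\ge1/3$ and $(A^\top p)_{j_0}\le4/n$, so the gap is at least $1/6$.

*Non-adaptive algorithms.* Draw $(i,j)$ uniformly from $[n-1]\times[m]$, and an independent uniform sign $\zeta$. Row $n$ is zero. Row $i$ has $\zeta$ in column $j$ and $1$ elsewhere. All other entries are $-1$.

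The gap is at least $1-p_i$ if $\zeta=1$, and at least $p_i$ if $\zeta=-1$. The queries are independent of $(i,j,\zeta)$, so they miss entry $(i,j)$ with probability at least $1/2$. On that event $p_i$ is independent of $\zeta$. The expected gap is therefore at least $1/4$. ∎
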